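# Parallelizing Budgeted Ranking and Selection Procedures for Normal Outputs in Polylogarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Many ranking and selection (R&S) procedures choose each replication after seeing all earlier ones, which seems to rule out massive parallelism. We show that, for independent normal outputs with a common known variance, almost none of this adaptivity is needed. Any serial procedure that takes at most $N\ge k$ replications from $k$ systems can be converted, as a black box, into one that takes at most $(1+2\epsilon)N+k$ replications in $O(\log^{11}N)$ synchronized rounds, for fixed $\epsilon,\eta>0$. Up to total variation distance $\eta$, the new procedure behaves as the original does on a randomly relabeled problem whose optimality gaps are enlarged by factors between $1$ and $1+\epsilon$. Good-selection and indifference-zone guarantees therefore carry over with error probability increased by at most $\eta$. Simulation time falls linearly in the number of cores up to $N/\mathrm{polylog}(N)$ cores, although the procedure's own computations remain serial. Unknown, unequal variances are handled with polylogarithmically many extra replications per system and a slight inflation of the variances in the comparison problem.

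## 1 Introduction

An R&S procedure uses simulation to solve
$$\max_{1\le i\le k}\mu_i,$$
where $\mu_i$ is the unknown mean output of system $i$. Write $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. A procedure has the *probability of good selection* (PGS) guarantee with parameters $(\delta,\alpha)$ if, for every configuration, it selects a system with $\Delta_i\le\delta$ with probability at least $1-\alpha$. The *probability of correct selection* (PCS) guarantee asks for the best system with that probability, whenever all other gaps are at least $\delta$.

Ni, Ciocan, Henderson and Hunter (2015) designed a PGS procedure that handles a million systems on a thousand cores. Their experiments also show the cost of synchronization: core utilization exceeded 90% in a largely asynchronous implementation and was at most 27% in a round-based one. They point out that best-arm algorithms nearly always simulate one system at a time. This raises a basic question. Must a procedure give up sampling efficiency in order to run on many cores with few synchronizations?

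Earlier work addresses this question one procedure at a time. Luo et al. (2015) parallelize fully sequential elimination, and Zhong and Hong (2022) use knockout tournaments. Agarwal et al. (2017) attain the worst-case sample size up to a constant factor in about $\log^*k$ rounds. Jin et al. (2024) attain the optimal sample size as $\alpha\to0$ in three expected rounds, and come within a logarithmic factor at fixed $\alpha$. Tao et al. (2019) and Tuynman and Degenne (2025) give both algorithms and lower bounds on rounds.

The generic method we know of is to simulate ahead, enlarging a system's stock of replications by a factor $1+\epsilon$ whenever it runs out (compare Karbasi et al. 2021 and Gong and Sellke 2023). This needs a round for each shortage, and so can take $k$ rounds or more.

**Theoretical contributions.** Our main result, Theorem 1, converts every serial procedure with a budget $N$, for normal outputs with a common known variance. The number of rounds is polylogarithmic in $N$. It has no further dependence on $k$, the means or the procedure. Apart from $k$ replications lost to rounding, the budget grows by a factor arbitrarily close to one. The comparison is with the serial procedure on a problem with slightly larger gaps, which suffices to preserve PGS and PCS guarantees. Theorem 2 covers unknown, unequal variances. Theorem 3 removes the need for a budget when the variance is known, at the price of a logarithmic factor in the error probability.

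**Practical scope.** The conversion applies to any allocation rule, including knowledge-gradient, sequential OCBA and Bayes-optimal policies. It parallelizes the simulation, while the rule's own calculations stay on the master. Our exponents and constants are large, so the result describes what is possible in principle, and we report no experiments. Common random numbers are not covered.

§2 explains the design principles. §3 gives the procedure and its guarantees. The appendices contain the proofs.

## 2 Design Principles for Parallelizing a Serial Procedure

**Assumption 1** (Normal output). All replications are independent, and those of system $i$ are $N(\mu_i,\sigma_i^2)$ with $\sigma_i>0$.

**Assumption 2** (Rounds). In each round the master specifies a number of replications for each system, and receives the results when all are complete.

Results are assembled in a predetermined order, as Ni et al. (2015) recommend, so dependence between outputs and run times causes no bias. If replications take unit time, then $n$ replications in $R$ rounds take simulation time at most $n/c+R$ on $c$ workers.

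A *serial procedure* $\mathcal A$ is any rule, possibly randomized, that repeatedly requests one replication from a label in $\{1,\dots,k\}$ and finally selects a label. It has *budget* $N$ if it never makes more than $N$ requests. A *labeling* is a bijection from labels to systems.

### 2.1 Choosing the Labeling Last

Under a uniformly random labeling, two systems with the same sufficient statistic are interchangeable. We therefore keep a stock of simulation results for each *value of the statistic*, shared by all systems. The labeling is determined only after $\mathcal A$ stops. The number of rounds then depends on how many values occur, in place of $k$.

The bookkeeping uses the stack representation of Diaconis and Fulton (1991). Feeding a bandit algorithm from queues appears in Joulani et al. (2013). The additional point here is that sharing is exact even though the systems have different unknown distributions.

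### 2.2 Rounding the Statistics

Continuous statistics never coincide. We round them at random to a lattice whose spacing is a small fraction of a standard error. Gaussian rounding, familiar from lattice cryptography (Peikert 2010), keeps the rounded sum exactly sufficient. It also lets us regenerate normal data with exponentially small error.

### 2.3 Hiding the Low-Order Digits of Inferior Systems

Many lattice values can still occur, because $\mathcal A$ may estimate many different means very precisely. We cannot screen out inferior systems, since a black box may keep asking for them.

Instead we find a reference level $x\le\mu^*$ and multiply each distance $x-\mu_i>0$ by a hidden random factor slightly above one. Once such a system is clearly below $x$, the remaining digits of its modified mean are essentially random. The master can then draw them itself and stop simulating that system.

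Systems above $x$ must keep their means. We choose $x$ so high that *no* procedure with budget $N$ is likely to distinguish many of them from $x$. The search for $x$ uses random brackets, as in Katz-Samuels and Jamieson (2020). Its analysis uses a label-swapping argument in the style of Simchowitz et al. (2017).

## 3 The Pooled Selection Procedure

### 3.1 The Setup

Until §3.4 the variances are equal and known, and we scale them to one. Joining a system's partial sums by independent Brownian bridges gives a Brownian motion with drift $\mu_i$. We may thus *observe* a system for any real amount of time, always using fresh increments. The number of replications is at most the total observation time plus $k$.

Fix $\epsilon,\eta\in(0,1/4]$ and a budget $N\ge k\ge2$. The letter $C$ denotes absolute constants that may change between occurrences. For a large constant $C_0$ and a small constant $c_0$, set
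$$\ell=\Big\lceil C_0\log\frac{N}{\epsilon\eta}\Big\rceil,\quad \beta=\frac{\epsilon}{10},\quad \gamma=\frac{c_0\epsilon\eta}{\ell^3},\quad r=\Big\lceil\frac{8\ell}{\gamma^2}\Big\rceil,\quad \Lambda=2048r^2\ell,$$
$$B=\frac{\epsilon N}{2\ell^2},\qquad t_0=\frac{\epsilon}{20\ell^2},\qquad e_t=\sqrt{2\ell/t}.$$
The *checkpoints* are $t_0,2t_0,4t_0,\dots$. At most $\ell$ of them lie in $[0,N]$. Put $n_0=0$ and, for $j\ge1$,
$$n_j=\beta(1+\beta)^{j-1},\qquad b_j=n_j-n_{j-1},\qquad h_j=\sqrt{\beta b_j/\ell}.$$
Let $\phi_u$ be the $N(0,u)$ density. To *abort* is to stop and select an arbitrary system.

### 3.2 The Procedure under a Known Variance

**Stage 0: the reference level.** For each $s=0,\dots,\lceil\log_2k\rceil$, form $\ell$ brackets of $2^s$ members. Members are drawn uniformly with replacement from the systems, and each has its own observations. All brackets run in parallel. At each successive checkpoint $t$, a bracket

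1. observes its surviving members up to time $t$;
2. records the largest sample mean minus $e_t$;
3. eliminates the members whose sample means are more than $2e_t$ below the largest.

A bracket stops before any step that would bring its total observation time above $B$. Let $x$ be the largest recorded value. From now on we subtract the drift $x$, so that system $i$ has drift $m_i=\mu_i-x$.

**Stage 1: running $\mathcal A$.** The requests of $\mathcal A$ pass through three layers. Each layer acts only when the one before it needs more data.

*(a) Stretching.* This layer acts as if each label had its own Brownian motion $S$. For each label, draw an independent
$$a=(1+\gamma)r/\Gamma,\qquad \Gamma\sim\mathrm{Gamma}(r,1),$$
and abort if $a\notin[1,1+2\gamma]$. Put $V(t)=S(a^2t)/a$. The $n$th replication given to $\mathcal A$ for this label is $x+V(n)-V(n-1)$. The definition of $V$ changes once, at the first checkpoint $t$ where one of the following holds.

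- If $V(t)/t>e_t$, the label is *promoted*. Later increments of $V$ are fresh, unscaled increments of $S$.
- If $\hat w:=-V(t)/t\ge\sqrt{\Lambda/t}$, the label is *retired*. The master draws $w$ as described next, and itself generates the rest of $V$ as a Brownian motion with drift $-w$.

To draw $w$, make a proposal from the density proportional to $w^{-r-1}e^{-t(w-\hat w)^2/2}$ on $I=[\hat w-e_t,\hat w+e_t]$. Set
$$y=(1+\gamma)r\Big(\frac1w-\frac1{\hat w+e_t}\Big).$$
Toss a Poisson(1) number of coins, and accept $w$ if all are tails. For each coin, observe $S$ for a further time $8\ell/\hat w^2$ and let $Z$ be minus its average slope. The heads probability is $yZ$, clipped to $[0,1]$. Abort if more than $\ell$ proposals, or more than $\ell$ coins for one proposal, would be needed.

*(b) Rounding.* The states are the root $(0,0)$, the pairs $(j,s)$ with $s\in h_j\mathbb Z$, and some dead ends. We call $j$ the level. A system *moves* from $(j-1,s)$ by being observed for time $(1+2\beta)b_j$. Given the increment $Y$, it goes to $(j,s')$ with probability
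$$(1-2^{-\ell})\,h_j\,\phi_u\Big(s'-s-\frac{1+\beta}{1+2\beta}Y\Big),\qquad u=\frac{\beta(1+\beta)b_j}{1+2\beta}.\tag{1}$$
With the remaining probability it goes to a dead end of level $j$ that is specific to $(j-1,s)$.

Each label has a *token*, initially at the root. When layer (a) needs $S$ beyond time $n_{j-1}$, this layer requests the token's $j$th move. If the token goes from $(j-1,s)$ to $(j,s')$, the master draws a Brownian bridge from $0$ to $s'-s$ of duration $(1+\beta)b_j$. Its first $b_j$ time units supply the increments of $S$ on $[n_{j-1},n_j]$. Abort if a token reaches a dead end.

*(c) Pooling.* Put the systems into $k$ numbered slots by a uniformly random permutation, all at the root. Each state $v$ has a list $L_v$ of the destinations of systems that have left $v$, ordered by round and then by slot. It also has a counter $u_v$ and a quota $q_v$, both initially zero. When a token at $v$ must move:

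1. Increase $u_v$ by one.
2. If $u_v>q_v$, set $q_v=\lfloor(1+\beta)u_v\rfloor$ and run rounds until no system can move. In a round, each state $v'$ moves as many of its systems as possible subject to $|L_{v'}|\le q_{v'}$, lowest slots first.
3. Send the token to entry number $u_v$ of $L_v$.

**Stage 2: the labeling.** When $\mathcal A$ stops, go through the levels in increasing order. At each state, use the unread list entries to move the lowest-numbered tokens present. Every state now holds equally many tokens and systems (Lemma 4). Match them in increasing order of label and slot, and select the system matched to the label chosen by $\mathcal A$.

The procedure also aborts if it would exceed the number of rounds in Theorem 1(ii).

### 3.3 Guaranteeing Good Selection

Call $\nu\in\mathbb R^k$ an *$\epsilon$-stretch* of $\mu$ if
$$\mu_i-\epsilon\Delta_i\le\nu_i\le\mu_i\quad\text{for all }i.$$
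A stretch has the same best systems as $\mu$, and its gaps lie in $[\Delta_i,(1+\epsilon)\Delta_i]$. The *outcome* of a run consists of the labeling and the entire transcript of $\mathcal A$, including its selection. An abort counts as a separate outcome. Let $\hat N\le N$ be the number of requests that $\mathcal A$ makes.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold with a common known variance. Let $\mathcal A$ be any serial procedure with budget $N\ge k$. For every $\mu\in\mathbb R^k$, the pooled procedure has the following properties.*

*(i) It takes at most $(1+\epsilon)\hat N+\epsilon N+k$ replications.*

*(ii) It uses at most $R=C\ell^{11}/(\epsilon^6\eta^2)$ rounds.*

*(iii) There is a random $\epsilon$-stretch $\nu$ of $\mu$ such that the law of the outcome is within total variation distance $\eta$ of the law obtained by running $\mathcal A$ serially on $\nu$, under an independent uniform labeling.*

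*Sketch of Proof.* Stage 0 leaves few systems that $\mathcal A$ can detect to be above $x$ (Lemmas 1 and 2). Layer (a) then imitates a stretched problem, while observing all but a few systems for time $O(t_0+\Lambda/m_i^2)$ (Lemma 3). So nearly all tokens that leave level $j$ have $|m_i|=O(\sqrt{\Lambda/n_j})$, and they occupy polylogarithmically many states. Pooling is exact and needs few rounds per state (Lemma 4), and rounding has negligible effect (Lemma 5). The full proof is in §A.1. ∎

**Corollary 1.** *In the setting of Theorem 1, if $\mathcal A$ has the PGS or PCS guarantee with parameters $(\delta,\alpha)$, then the pooled procedure has it with parameters $(\delta,\alpha+\eta)$. With unit-time replications and $c\le\epsilon N/R$ workers, its simulation time is at most $((1+3\epsilon)N+k)/c$.*

*Proof.* A system within $\delta$ of the best under $\nu$ is within $\delta$ of the best under $\mu$. If $\mu$ meets the gap condition of the PCS guarantee, then so does $\nu$, with the same best system. Now apply (iii). The time bound follows from (i) and (ii). ∎

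### 3.4 Unknown Variances and Random Stopping

When variances are unknown, we add noise so that each variance becomes a known, slightly larger number.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold with unknown variances. Put $\kappa=\max_i\sigma_i/\min_i\sigma_i$ and $D=\epsilon^{-1}\log(N\kappa/(\epsilon\eta))$. Every serial procedure with budget $N\ge k$ has a parallel version, which need not know $\kappa$, with the following properties. With probability at least $1-\eta$, it takes at most $(1+\epsilon)\hat N+\epsilon N+CkD^C$ replications in at most $CD^C/\eta^2$ rounds. Theorem 1(iii) holds, where the comparison problem now also has random variances $\bar\sigma_i^2\in[\sigma_i^2,(1+\epsilon)\sigma_i^2]$.*

A procedure without a budget can be truncated at $N$, which adds the truncation probability to its error. Alternatively, we can guess the budget.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold with a common known variance. Let $\mathcal A$ have the PGS guarantee with parameters $(\delta,\alpha)$, with or without a budget, and let $K=\epsilon^{-2/\epsilon}$. There is a parallel procedure such that the following holds for every $\mu$.*

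*Let $\bar N\ge k$ bound the expected sample size of $\mathcal A$ on every labeling of every $\epsilon$-stretch of $\mu$, and put $J=4+\log_K(\bar N/k)$. Without knowing $\bar N$, the procedure takes in expectation at most $(1+C\epsilon)\bar N+Jk$ replications and $O_{\epsilon,\alpha}(\log^{12}\bar N)$ rounds. It selects a system with $\Delta_i>\delta$ with probability at most $(1+\epsilon)J\alpha$.*

We do not know whether the factor $J$ in the error probability can be removed.

# Appendices

## A.1 Proof of Theorem 1

Call a quantity *negligible* if it is at most $C(N\ell/(\epsilon\eta))^C2^{-\ell}$, with $C$ independent of $C_0$. We choose $C_0$ last, so that all negligible terms total at most $\eta/10$.

The average slope of a Brownian motion on $[0,t]$ differs from its drift by more than $e_t$ with probability at most $2e^{-\ell}$. Call a collection of paths *typical* if no such deviation occurs at a checkpoint in $[0,N]$. Each collection below is typical except with negligible probability.

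For $z\in\mathbb R$ and $\rho>0$, define
$$M_z(\rho)=\#\{i:\mu_i\ge z+\rho\},\qquad F_z(\rho)=\sum_{i=1}^k\max\{\rho,|\mu_i-z|\}^{-2}.$$
Call $z$ *high* if
$$B\,M_z(\rho)<1280\,\ell\,F_z(\rho)\quad\text{for all }\rho>0.\tag{2}$$

**Lemma 1.** *Stage 0 uses at most $\ell$ rounds and observation time at most $\epsilon N/2$. Except with negligible probability, $x\le\mu^*$ and $x$ is high.*

*Proof.* There are at most $\ell^2$ brackets, each using time at most $B$ and at most $\ell$ checkpoints. Suppose the members' paths are typical. Then $x\le\mu^*$, and a best member of each bracket is never eliminated.

Fix $z$ and $\rho$ violating (2). Abbreviate $M=M_z(\rho)\ge1$, $F=F_z(\rho)$ and $d_i=\max\{\rho,|\mu_i-z|\}$. Consider a bracket whose size lies in $[k/M,2k/M)$. Suppose it contains a member with mean at least $z+\rho$, yet records no value above $z$.

Let $\mu'$ be the bracket's best mean. At each completed checkpoint $t$ we have $\mu'-z\le2e_t$. A member $i$ surviving that checkpoint has $\mu'-\mu_i\le4e_t$. Together these give $d_i\le4e_t$, that is, $t\le32\ell/d_i^2$. The bracket's total time, including the step it declined to take, is therefore at most
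$$2kt_0+64\ell\sum_{\text{members}}d_i^{-2}.$$
This total exceeds $B$, and $2kt_0\le B/5$. The sum over members has expectation at most $2F/M$. By Markov's inequality, the probability of drawing so large a sum is at most $160\ell F/(MB)\le1/8$.

The probability of drawing no member with mean at least $z+\rho$ is at most $1/e$. Since $1/e+1/8<1/2$ and there are $\ell$ independent brackets of this size,
$$P(\text{typical},\ x\le z)\le2^{-\ell}.$$
Let $z$ approach the supremum of the values that are not high. As $x$ has no atoms, it exceeds this supremum except with negligible probability. ∎

From now on, condition on a high $x\le\mu^*$. Taking $\rho=m_i$ in (2) and using $F_x(\rho)\le k/\rho^2$ gives
$$m_i^2\le2560\ell^3/\epsilon\quad\text{and}\quad t_0m_i^2\le128\ell\qquad\text{whenever }m_i>0.\tag{3}$$
For multipliers $a_i\in[1,1+2\gamma]$, define
$$\nu_i=\mu_i\ \text{ if }m_i\ge0,\qquad \nu_i=x+a_im_i\ \text{ if }m_i<0.\tag{4}$$
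This is an $\epsilon$-stretch, because $x\le\mu^*$ and $2\gamma\le\epsilon$.

**Lemma 2.** *Run $\mathcal A$ on (4) under a uniform labeling, and let $N_i$ be its sample size from system $i$. Then*
$$\Psi:=E\sum_{i:\,m_i>0}\min\{1,N_im_i^2\}\le C\ell^5/\epsilon.$$

*Proof.* Regard each replication as the continuous observation of a Brownian motion for one time unit. We first show that, for real $n>0$ with $n(\nu_i-\nu_{i'})^2\le1/(100\ell)$,
$$P(N_i\ge n)\le3P(N_{i'}\ge n)+4e^{-\ell}.\tag{5}$$

Assume $i\ne i'$, and stop the run when either system has been observed for time $n$. Outside an event of probability $4e^{-\ell}$, both centered paths stay within $\sqrt{2\ell n}$ of zero. The log-likelihood ratio for exchanging the two systems' labels is then at least
$$-2|\nu_i-\nu_{i'}|\sqrt{2\ell n}-n(\nu_i-\nu_{i'})^2>-\log2.$$
The exchange preserves the uniform distribution on labelings. Hence
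$$P(i\text{ reaches }n\text{ first})\le2P(i'\text{ reaches }n\text{ first})+4e^{-\ell}.$$
If $i$ reaches $n$ but is not first, then $N_{i'}\ge n$. This proves (5).

Now suppose $\rho\le m_i<2\rho$, and put $d_{i'}=\max\{\rho,|m_{i'}|\}$. Then $|\nu_i-\nu_{i'}|\le4d_{i'}$. Apply (5) with $n=u/(1600\ell d_{i'}^2)\le u/\rho^2$, and integrate over $u\in(0,1)$:
$$E\min\{1,N_i\rho^2\}-4e^{-\ell}\le4800\,\ell\,d_{i'}^2\,EN_{i'}.$$
Dividing by $d_{i'}^2$ and summing over $i'$ gives
$$E\min\{1,N_i\rho^2\}\le4800\,\ell N/F_x(\rho)+4e^{-\ell}.$$

By (2), the band $\rho\le m_i<2\rho$ therefore contributes at most $C\ell^2N/B\le C\ell^4/\epsilon$ to $\Psi$. By (3), $C\ell$ such bands cover all $m_i\ge N^{-1/2}$. The remaining systems contribute at most $\sum_iN_i/N\le1$. ∎

**Lemma 3.** *Run $\mathcal A$ with layer (a) alone, supplying each label with a true Brownian motion under a uniform labeling. Let $T_i$ be the time for which system $i$ is observed. Then $\sum_iT_i\le(1+6\gamma)\hat N$. Up to negligible terms:*

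*(i) The outcome is within total variation distance $\eta/10$ of that of $\mathcal A$ on (4), where the $a_i$ are independent copies of $a$ conditioned to lie in $[1,1+2\gamma]$.*

*(ii) With probability at least $1-\eta/5$, all but $C\ell^5/(\epsilon\eta)$ systems satisfy*
$$T_i\le\max\{2t_0,\ 16\Lambda/m_i^2\}.\tag{6}$$

*Proof.* Retirement at time $t$ uses extra time at most $8\ell^3/\hat w^2\le8\ell^3t/\Lambda\le\gamma t$. Since $(1+2\gamma)^2+\gamma\le1+6\gamma$,
$$T_i\le(1+6\gamma)\min\{N_i,\ \text{retirement time of }i\}.\tag{7}$$
Given the labeling, the paths $V$ on $[0,N]$ are independent, and their laws do not depend on $\mathcal A$. We examine them one at a time.

*Systems with $m_i<0$.* Consider the ideal path, a Brownian motion with random drift $-w=am_i$, where $a$ is not conditioned. The density of $w$ is proportional to
$$w^{-r-1}\exp\{-(1+\gamma)r|m_i|/w\}.$$
A typical ideal path is never promoted. Given the path up to its retirement time $t$, the conditional density of $w$ is proportional to
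$$w^{-r-1}e^{-t(w-\hat w)^2/2}\,e^{-|m_i|y},\tag{8}$$
with $y=y(w)$ as in layer (a). Redrawing $w$ from (8) leaves the law of the path unchanged.

Except with negligible probability, $w\in I$ and $a\in[1,1+2\gamma]$. Thus restricting (8) to $I$ has negligible effect. Since $e_t\le\hat w\sqrt{2\ell/\Lambda}=\hat w/(32r)$, we may also assume $\hat w/2\le|m_i|\le2\hat w$. On $I$,
$$0\le y\le8re_t/\hat w^2\le1/(4\hat w).$$

Each $Z$ is $N(|m_i|,\hat w^2/(8\ell))$, and $yZ\in[0,1]$ whenever $Z$ is within $\hat w/2$ of its mean. So each coin has heads probability $y|m_i|$, up to negligible error. A Poisson(1) number of such coins are all tails with probability $e^{-y|m_i|}\ge e^{-1/2}$. The rejection sampler therefore draws from (8) restricted to $I$, and aborts with negligible probability. Hence $V$ has the ideal law up to negligible error.

(The Poisson device is that of Beskos et al. 2006. An inverse-gamma relative error appears, for a different purpose, in Huber 2017.)

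*Systems with $m_i\ge0$.* A typical path is never retired. Up to negligible error, it has drift $a_im_i$ until its promotion time $\tau_i$, and drift $m_i$ afterwards.

Compare the run on (4) with the run in which these systems have this two-part drift. Define $\tau_i$ from the path in both runs. By Girsanov's theorem, the relative entropy of the observed paths in the first run with respect to the second is at most
$$\frac12E\sum_{i:\,m_i>0}(a_i-1)^2m_i^2\min\{N_i,\tau_i\},\tag{9}$$
where the expectation refers to the first run.

For typical paths, $\min\{N,\tau_i\}\le\max\{t_0,16\ell/m_i^2\}$. By (3), it follows that
$$m_i^2\min\{N_i,\tau_i\}\le128\ell\min\{1,N_im_i^2\}.$$
Atypical paths contribute negligibly, again by (3). Lemma 2 now bounds (9) by $C\gamma^2\ell^6/\epsilon$. For small $c_0$, Pinsker's inequality gives (i). The same bound holds jointly for the labeling and the observed paths $V$.

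For (ii), consider the run on (4). For a typical path with $m_i<0$, the minimum in (7) is at most $\max\{t_0,8\Lambda/m_i^2\}$. By Lemma 2 and Markov's inequality, with probability at least $1-\eta/10$ at most $C\ell^5/(\epsilon\eta)$ systems have $m_i>0$ and $N_im_i^2\ge1$. Transfer both statements using the total variation bound, and apply (7). ∎

The next lemma concerns any countable state space with a root, in which each move increases the level by one. A *token procedure* adaptively requests a bounded number of moves of $k$ tokens that start at the root. In its *serial run*, the labeling is uniform and each token moves according to the transition probabilities $P_i$ of its own system.

**Lemma 4.** *Suppose there are nonnegative functions $g,f_1,\dots,f_k$, with each $f_i$ equal to $1$ at the root, such that*
$$f_i(v)P_i(v,v')=g(v,v')f_i(v').\tag{10}$$
*Then layer (c) and Stage 2 are well defined, and have the following properties.*

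*(i) The labeling and the token procedure's transcript have exactly the same joint law as in the serial run.*

*(ii) At every state, the number of system moves is at most $1+\beta$ times the number of requested token moves.*

*(iii) If tokens are asked to leave $W$ distinct states, all of level less than $j_{\max}$, then at most $Wj_{\max}(1+\log_{1+\beta}k)$ rounds are used.*

*Proof.* Let $A_v$ be the number of times $v$ appears in the lists, with $A_v=k$ at the root. Whenever no system can move,
$$|L_v|=\min\{q_v,A_v\}.\tag{11}$$
Tokens reach non-root states only by reading distinct list entries, so $u_v\le A_v$. After Step 2 we also have $u_v\le q_v$. Thus the entry needed in Step 3 exists. Part (ii) follows from $q_v\le(1+\beta)u_v$.

Between successive updates of $q_v$, the counter $u_v\le k$ grows by a factor exceeding $1+\beta$. After an update, only systems at $v$ can move in the first round, only systems one level higher in the second round, and so on. This proves (iii).

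For (i), fix the token procedure's internal randomness. The final quotas are functions of its transcript. Extend its serial run by a final phase that visits the levels in increasing order. At each state $v$, this phase moves the lowest-numbered tokens until none remains or a total of $q_v$ have left.

Fix an infinite table specifying the destination of the first, second, and every later departure from each state. Drive both the pooled run and the extended serial run with this table. The token procedure has the same transcript in both, and hence the same quotas. In both, the final numbers of departures satisfy (11). By induction on the level, the two runs use the same finite part $\xi$ of the table. In particular, Stage 2 coincides with the final phase, and it leaves equally many tokens and systems at each state.

So the possible finite tables $\xi$ are the same for the two runs, and $\xi$ determines the path of every slot and every token. Let $G(\xi)$ be the product of $g(v,v')$ over its entries. By (10), the probability that the pooled run has slot assignment $\pi'$ and table $\xi$ is
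$$\frac{G(\xi)}{k!}\prod_{\text{slots }p}f_{\pi'(p)}(\text{final state of }p).$$
The probability that the extended serial run has labeling $\pi$ and table $\xi$ is
$$\frac{G(\xi)}{k!}\prod_{\text{tokens }p}f_{\pi(p)}(\text{final state of }p).$$
The matching in Stage 2 is determined by $\xi$ and preserves final states. For each $\xi$, it therefore gives a bijection $\pi'\mapsto\pi$ under which the two expressions agree. ∎

**Lemma 5.** *The rule (1) defines transition probabilities satisfying (10). Over $C\ell/\epsilon$ levels, a token moving according to $P_i$ has the following properties, up to negligible error. It avoids dead ends. The path $S$ built from it is a Brownian motion with drift $m_i$. Its states $(j,s)$ satisfy*
$$|s-(1+\beta)n_jm_i|\le2\sqrt{\ell n_j}.\tag{12}$$

*Proof.* For $u\ge\ell h^2/2$ and every $z$, Poisson summation gives
$$\Big|\sum_{s\in h\mathbb Z}h\phi_u(s-z)-1\Big|\le2\sum_{n\ge1}e^{-2\pi^2n^2u/h^2}\le2^{-\ell}.\tag{13}$$
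So the probabilities in (1) sum to a number in $[1-2^{1-\ell},1]$. Integrating over $Y$ gives the exact transition probability
$$(1-2^{-\ell})\,h_j\,\phi_{(1+\beta)b_j}\big(s'-s-(1+\beta)b_jm_i\big).$$
This has the form (10), with
$$f_i(j,s)=\exp\{m_is-m_i^2(1+\beta)n_j/2\}.$$
For the dead end $v'$ belonging to $v$, set $g(v,v')=1$ and $f_i(v')=f_i(v)P_i(v,v')$.

Given the past, and on avoiding a dead end, the new piece $\omega$ of $S$ has density
$$(1-2^{-\ell})\sum_{s'\in h_j\mathbb Z}h_j\,\phi_{\beta b_j}\big(s'-s-\omega(b_j)-\beta b_jm_i\big)$$
with respect to Brownian motion with drift $m_i$ on $[0,b_j]$. By (13), this density is at least $(1-2^{-\ell})^2$. Coupling the pieces successively proves the claim about $S$.

Finally, multiply the probability of a path ending at $(j,s)$ by
$$\exp\{\lambda(s-(1+\beta)n_jm_i)-\lambda^2(1+\beta)n_j/2\}.$$
The result is the probability of the same path under drift $m_i+\lambda$. These probabilities sum to at most one, so the Gaussian Chernoff bound applies and yields (12). ∎

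**Proof of Theorem 1.** The procedure $\mathcal A$, together with layers (a) and (b), is a token procedure. Since $T_i\le2N$, it uses $j_{\max}\le C\ell/\epsilon$ levels.

*Replications.* The blocks used by a token have total length at most $\beta+(1+\beta)T_i$. By Lemma 4(ii), Stage 1 uses observation time at most
$$(1+\beta)(1+2\beta)\big[\beta k+(1+\beta)(1+6\gamma)\hat N\big]\le(1+\epsilon)\hat N+\epsilon N/2.$$
Adding Stage 0 and rounding each system's total time up proves (i).

*Rounds.* Ignore the cap on rounds for the moment. By Lemmas 4(i) and 5, the conclusions of Lemma 3 hold for the pooled run, up to negligible terms. Suppose that Lemma 3(ii) and (12) hold.

A token asked to leave level $j\ge1$ has $T_i>n_j\ge2t_0$. If it satisfies (6), then $m_i^2\le16\Lambda/n_j$, so its state has $|s|\le C\sqrt{\Lambda n_j}$. Also $h_j\ge\beta\sqrt{n_j/(2\ell)}$. The number of states that tokens are asked to leave at each level is therefore at most
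$$\frac{C\sqrt{\Lambda\ell}}{\beta}+\frac{C\ell^5}{\epsilon\eta}\le\frac{C\ell^8}{\epsilon^3\eta^2}.$$
By Lemmas 1 and 4(iii), the number of rounds is at most $C(\ell/\epsilon)^3$ times this quantity. This is the cap $R$ in (ii). It is exceeded with probability at most $\eta/5$ plus negligible terms.

*Outcome.* Define $\nu$ as in Lemma 3(i) when the conclusion of Lemma 1 holds, and let $\nu=\mu$ otherwise. The total variation error is at most $\eta/10$ from Lemma 3(i), plus $\eta/5$ from the cap, plus $\eta/10$ from the negligible terms. This proves (iii). ∎

## A.2 Proof of Theorem 2

*Making the variances known.* A sample variance $\hat\sigma^2$ based on $n'=\lceil C\ell/\epsilon^2\rceil$ replications is within $\epsilon\sigma^2/100$ of $\sigma^2$, except with negligible probability. Compute one for each system. Let $\bar\sigma^2$ be the smallest integer power of $1+\epsilon/100$ that exceeds $(1+3\epsilon/4)\hat\sigma^2$. Put
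$$v=\bar\sigma^2-\sigma^2,\qquad v_0=\epsilon\hat\sigma^2,\qquad q=1-v/v_0.$$
When the estimate is accurate, $q\in[0.2,0.3]$ and $\sigma^2\le\bar\sigma^2\le(1+\epsilon)\sigma^2$. Condition on accurate estimates for all systems.

We can sample from $N(0,v)$, up to negligible error, without knowing $v$.

1. The number $2q$ is a known affine function of $\sigma^2$. Substitute a fresh sample variance of size $n'$ and clip to $[0,1]$. This gives a coin with heads probability $2q$, up to negligible error.
2. Choose $j\ge1$ with probability $2^{-j}$, toss $j$ such coins, and report heads if all are heads. This compound coin has heads probability $q/(1-q)$.
3. Propose $Z\sim N(0,v_0)$. Toss a Poisson$(Z^2/(2v_0))$ number of compound coins, and accept if all are tails.

Given $Z$, the acceptance probability is
$$\exp\Big\{-\frac{Z^2}{2v_0}\cdot\frac q{1-q}\Big\}\ \propto\ \frac{\phi_v(Z)}{\phi_{v_0}(Z)}.$$
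Thus an accepted $Z$ is $N(0,v)$, and each proposal is accepted with probability $\sqrt{1-q}>0.8$. Except with negligible probability, $C\ell^3$ sample variances suffice. They can all be requested in advance.

The pooled procedure accesses real systems only through increments over specified times $t$. To supply such an increment, sum $n=\lceil t\rceil$ replications and add $\sqrt nZ$. The result is $N(n\mu_i,n\bar\sigma_i^2)$, and a Brownian bridge reduces it to time $t$. This costs at most $t+C\ell^4/\epsilon^2$ replications and no additional rounds.

*Variance classes.* The known values $\bar\sigma_i$ divide the systems into $H\le\min\{k,\ C(1+\log\kappa)/\epsilon\}$ classes. Scale each class to unit variance, undoing the scaling in the data given to $\mathcal A$. Run the procedure of §3.2 with $\epsilon'=\epsilon/H$ in place of $\epsilon$. Since $H\le N$, enlarging $C_0$ lets us keep $\ell$ fixed in advance.

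Give each class its own Stage 0 and its own reference level. Add the class to the state through a free first move from the root. Condition (10) still holds, with $f_i$ multiplied by the indicator that $i$ belongs to the state's class.

Lemmas 1 and 2 apply within each class, since the other classes can be regarded as part of the randomness of $\mathcal A$. Every reference is at most $\mu^*$ except with negligible probability, so (4) is still a stretch. The total of $\Psi$ over classes is at most $CH\ell^5/\epsilon'\le C\ell^5/\epsilon'^2$. Hence (9) is at most $Cc_0^2\eta^2$, and Lemma 3 holds with at most $C\ell^5/(\epsilon'^2\eta)$ exceptional systems.

The copies of Stage 0 use total time at most $\epsilon N/2$. There are at most $CH\ell^8/(\epsilon'^3\eta^2)$ relevant states per level, and so at most $CH\ell^{11}/(\epsilon'^6\eta^2)$ rounds. At most $Ck(\ell^2+\ell/\epsilon')$ increments are requested, so the extra replications number at most $CkD^C$. The rest of the proof of Theorem 1 is unchanged. ∎

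## A.3 Proof of Theorem 3

Draw $U$ uniformly from $[0,1]$, and put $Q_j=kK^{j-1+U}$ for $j\ge0$. Attempt $j\ge1$ applies Theorem 1, with fresh data, to $\mathcal A$ truncated at budget $Q_j$. It uses $\epsilon/K$ in place of $\epsilon$, and $\eta=\epsilon\alpha/K$. Stop after the first attempt in which $\mathcal A$ terminates by itself without an abort.

By Theorem 1, attempt $j$ has three properties.

- It fails to end the procedure with probability at most $\bar N/Q_j+\eta$.
- It ends the procedure with a bad selection with probability at most $\alpha+\eta$.
- Apart from the additive $k$, its expected cost is at most $(1+\epsilon)\min\{\bar N,Q_j\}+3\epsilon Q_{j-1}$.

Let $j^*$ be the first index with $Q_{j^*}\ge\bar N/\epsilon$. Then $Q_{j^*}\le K\bar N/\epsilon$. For $s\ge0$, attempt $j^*+1+s$ is reached with probability at most
$$\frac{2\bar N}{Q_{j^*}}\Big(\frac{2\epsilon}K\Big)^s.\tag{14}$$
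Its expected cost is at most $5\epsilon Q_{j^*}K^s$. So all attempts after $j^*$ together contribute at most $20\epsilon\bar N$.

If no $Q_j$ lies in $[\epsilon\bar N,\bar N/\epsilon)$, the attempts up to $j^*$ cost at most $(1+C\epsilon)\bar N$ in expectation. Otherwise they cost at most $C\bar N$. The second case has probability at most $2\log(1/\epsilon)/\log K=\epsilon$.

By (14), the expected number of attempts given $U$ is at most $j^*+1\le J$. This gives the additive term $Jk$ and the error bound $J(\alpha+\eta)\le(1+\epsilon)J\alpha$. Attempt $j$ uses $O_{\epsilon,\alpha}(\log^{11}Q_j)$ rounds, and summing with (14) gives the bound on expected rounds. ∎
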